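# Lipschitz Constant and Precision Determine the Reasoning Depth of Flow Matching with AC⁰ Backbones

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) proved that vanilla flow matching with a bounded $\mathsf{AC}^0$ backbone stays in $\mathsf{AC}^0$, assuming a constant Lipschitz bound $L$, a constant acceptance margin, and enough precision. We determine what happens when $L$ grows with the input length $m$. With $K=\mathrm{poly}(m)$ steps, margin 1, and at least $\log_2K+L\log_2\mathrm e+3$ fractional bits, these samplers decide exactly the languages of polynomial-size AND/OR/NOT circuits of depth $O(L)$. Previously, the upper bound of depth $O(L)$ required majority gates. Removing them gives a tight, unconditional lower bound: at this precision and margin, parity and the three synthetic tasks of Zhang et al. need $L=\Theta(\log m/\log\log m)$, even with exponentially many steps. We also show that the precision coefficient $\log_2\mathrm e$ is optimal for a bound covering all priors. Under the precision hypothesis of their main theorem, the attainable depth is instead exponential in $L$, and $L=O(\log m)$ already gives $\mathsf{P/poly}$.

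## 1 Introduction

A flow-matching sampler calls its backbone many times in sequence, so one may hope that it reasons deeply. Zhang et al. (2026) showed that this hope fails for bounded backbones with a constant Lipschitz bound $L$, and that self-conditioning restores it. Their separation is unconditional for $\mathsf{AC}^0$ backbones. They identify the Lipschitz assumption as a main limitation, and their own estimates of $L$ are around 400 on instances of size at most 50. How large can $L$ become before the separation disappears?

The difficulty is that the sampler adds up its velocities, and iterated addition is outside $\mathsf{AC}^0$. For growing $L$, Zhang et al. simulate these sums with majority gates. That simulation cannot rule out parity, multiplication, or text rendering, all of which lie in $\mathsf{TC}^0$. Approximate sums avoid majority gates, but their errors can be amplified by $\mathrm e^L$. Summing accurately enough in each of $O(L)$ Picard rounds costs total depth $O(L+L^2/\log\log m)$, which yields only $L=\Omega(\sqrt{\log m})$ for parity.

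We remove the quadratic term by overlapping the summations with later Picard rounds. Our contributions, all for bounded $\mathsf{AC}^0$ backbones, are the following.

- **An exact characterization.** At high precision and margin 1, polynomially many vanilla steps with Lipschitz bound $O(L)$ have the power of circuits of depth $O(L)$. This is also the power of $O(L)$ self-conditioned steps (§3.1).
- **A tight lower bound.** At high precision and margin 1, parity, line tracing, long multiplication, and long text rendering each have Lipschitz threshold $\Theta(\log m/\log\log m)$, regardless of the number of steps (§3.2).
- **A precision threshold.** Slightly below the high-precision bound, a sampler started at zero attains depth $\Omega(K)$. Under the precision hypothesis of Theorem 1 of Zhang et al., the attainable depth is exponential in $L$ for every prior, until it reaches $\mathsf{P/poly}$ (§3.3).

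We also locate the corresponding threshold for the margin (§3.4).

## 2 Preliminaries

### 2.1 Background

**Circuit complexity.** Circuits are non-uniform and consist of NOT gates and unbounded-fan-in AND and OR gates. We write $\mathsf{AC}[D]$ for the languages with polynomial-size circuits of depth $O(D(m))$. Thus $\mathsf{AC}[1]=\mathsf{AC}^0$ and $\mathsf{AC}[\log m]=\mathsf{AC}^1$. Logarithms are binary, and $\|\cdot\|$ is the maximum norm.

**Tasks.** A language is *parity-hard* if parity has an $\mathsf{AC}^0$ Turing reduction to it. Zhang et al. (2026, Appendix C) show that the output-bit language of line tracing is $\mathsf{NC}^1$-complete under these reductions, and that those of long multiplication and fixed-width text rendering are $\mathsf{TC}^0$-complete. All three are therefore parity-hard languages in $\mathsf{NC}^1$.

### 2.2 Theoretical Setup and Notation

**Samplers.** We use the model of Zhang et al. Put $\delta=2^{-b}$, $F_b=\delta\mathbb Z$, and $\operatorname{round}_b(x)=\delta\lfloor x/\delta+1/2\rfloor$. Let $t_i=\operatorname{round}_b(i/K)$ and $h_i=t_{i+1}-t_i$. On input $w\in\{0,1\}^m$, VanillaFM draws $x_0\in(F_b\cap[-1,1])^n$ from a prior and iterates
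$$v_i=u(x_i,t_i;w),\qquad x_{i+1}=x_i+\operatorname{round}_b(h_iv_i)\qquad(0\le i<K).$$
SelfCondFM also gives the model the input $z_i$, where $z_0=0$ and $z_{i+1}=x_i+\operatorname{round}_b((1-t_i)v_i)$.

**Regularity and acceptance.** The model $u$ has inputs and outputs in $F_b$. It is *$B$-bounded* if $\|u\|\le B$, and *bounded* if $B=O(1)$. It is *$L$-Lipschitz* if, for each $t$, it is $L$-Lipschitz jointly in its other arguments. Our upper bounds use this only in $x$. An $\mathsf{AC}^0$ model has constant depth, size $\mathrm{poly}(m)$, and $n,b\le\mathrm{poly}(m)$.

The model *accepts* a language with margin $\gamma$ if, with probability 1, all coordinates of $x_K$ are at least $\gamma$ on members and at most $-\gamma$ on non-members.

**Two precision hypotheses.** *High precision* means
$$b\ \ge\ \log(K/\gamma)+L\log\mathrm e+3.\tag{H}$$
For $\gamma=1$, this is the hypothesis of Lemma 1 of Zhang et al., with an explicit additive constant. Their Theorem 1 instead assumes
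$$(1+\Omega(1))\log K\ \le\ b\ \le\ O(\log m).\tag{Log}$$

For $1\le L(m)\le\mathrm{poly}(m)$, consider bounded $O(L)$-Lipschitz $\mathsf{AC}^0$ models that accept with margin 1 under VanillaFM with $K\le\mathrm{poly}(m)$. Let $\mathsf V_{\rm H}[L]$ be the class of languages they accept when (H) holds for the model's Lipschitz bound. Define $\mathsf V_{\rm Log}[L]$ in the same way using (Log). Our characterizations of both classes hold for every choice of priors.

## 3 The Exact Depth of Vanilla Flow Matching

### 3.1 At High Precision, Depth Is Linear in the Lipschitz Constant

**Theorem 1 (Simulation without majority gates).** *Let $B,L\ge1$ and $0<\gamma\le1$, and assume (H). Let $u$ be $B$-bounded and $L$-Lipschitz in $x$. Suppose that, on states in $[-3B,3B]^n$, it has a circuit of depth $d\ge1$ and size at most $S$, where $S\ge\max\{16,m,n,b,B,L\}$. For every fixed $x_0$ and integer $1\le q\le\log\log S$, there is a circuit of*
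$$\text{depth }\ O\!\left(d\cdot\frac{2^qL+\log(B/\gamma)}{q}\right)\qquad\text{and size }\ \mathrm{poly}\bigl(S,\min\{K,\mathrm e^L/\gamma\}\bigr)$$
*that maps every $w\in\{0,1\}^m$ to a vector within $\gamma/2$ of $x_K$. The implied constants are absolute.*

The proof is in Appendix A.4. The main case is $q=1$; larger $q$ is useful for small margins.

The proof solves the trajectory equations up to a small residual. Consider dyadic weights $g_0,\dots,g_{N-1}\ge0$ with sum 1, and maps $f_j=u(\cdot,t'_j;w)$ at fixed times $t'_j$. The *defect* of a sequence $y_0,\dots,y_N\in F_b^n$ is
$$\max_i\Bigl\|y_i-x_0-\sum_{j<i}g_jf_j(y_j)\Bigr\|.$$

Let $\operatorname{Sum}_\eta$ add numbers $a_j$ with error at most $\eta\sum_j|a_j|$, acting coordinatewise on vectors. Its depth grows with $\log(1/\eta)$ (Lemma 2). We write the current velocities as a telescoping sum of corrections, one for each Picard round. A recent correction is small, so a crude sum suffices. An old correction needs an accurate sum, but that computation can start as soon as the correction is known.

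Set
$$\theta=2^{-q},\qquad\kappa=\theta/6,\qquad s_i=\sum_{j<i}g_j,\qquad E_i^{(r)}=B\,\theta^r\mathrm e^{Ls_i/\kappa}.$$
Given a tolerance $\varepsilon$, let $R$ be the least integer with $E_N^{(R)}<\varepsilon$.

> **Algorithm 1: Pipelined Picard iteration.**
> Set $y_i^{(0)}=x_0$ and $v_j^{(-1)}=0$. For $r=0,\dots,R-1$, do the following in parallel over $i,j$.
>
> 1. Set $v_j^{(r)}=f_j(y_j^{(r)})$ and $\Delta_j^{(r)}=v_j^{(r)}-v_j^{(r-1)}$.
> 2. Set $\sigma_i^{(r+1)}=x_0+\sum_{\ell=0}^{r}\operatorname{Sum}_{\theta^{2(r-\ell)+2}}\bigl((g_j\Delta_j^{(\ell)})_{j<i}\bigr)$.
> 3. If $E_i^{(r+1)}\ge\varepsilon$, set $y_i^{(r+1)}=\operatorname{round}_b(\sigma_i^{(r+1)})$. Otherwise keep $y_i^{(r+1)}=y_i^{(r)}$.
>
> Return $(y_i^{(R)})_{i=0}^N$.

Step 3 freezes a position before rounding errors dominate its corrections. This is why the simulation needs no more precision than (H).

**Lemma 1.** *Let $u,S,d,q$ be as in Theorem 1, and let $2\delta\le\varepsilon\le1$. Let $Z\ge S$ bound $N$ and the bit lengths of the weights. Algorithm 1 returns a sequence of defect at most $\varepsilon$, and it has a circuit of size $\mathrm{poly}(Z)$ and depth $O(dR)$.*

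The proof is in Appendix A.3. Together with a matching construction, Theorem 1 gives an exact characterization.

**Theorem 2 (Expressive power at high precision).** *For every $1\le L(m)\le\mathrm{poly}(m)$,*
$$\mathsf V_{\rm H}[L]=\mathsf{AC}[L].$$
*This is also the class accepted with margin 1 under SelfCondFM in $O(L)$ steps by bounded $O(1)$-Lipschitz $\mathsf{AC}^0$ models with $b=O(\log m)$.*

The proof is in Appendix A.5. For example, $L=\log^km$ gives exactly $\mathsf{AC}^k$, where the previous upper bound was $\mathsf{TC}^k$.

### 3.2 A Tight Lower Bound on the Lipschitz Constant

**Corollary 1.** *Let $\mathcal L$ be a parity-hard language in $\mathsf{NC}^1$. Consider bounded $L$-Lipschitz $\mathsf{AC}^0$ models under VanillaFM satisfying (H) with $\gamma=1$, with no further restriction on $K$.*

1. *No model with $L=o(\log m/\log\log m)$ accepts $\mathcal L$ with margin 1, for any prior.*
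2. *Some model with $L,K=O(\log m/\log\log m)$ accepts $\mathcal L$ with margin 1, for every prior.*
3. *If $L=o(\log m/\log\log m)$ and $w$ is uniform, the first output coordinate gives the parity of $w$ with margin 1 with probability at most $\frac12+2^{-m^{1-o(1)}}$.*

The proof is in Appendix A.6. For all three tasks, the Lipschitz assumption behind the separation can thus be relaxed to $o(\log m/\log\log m)$ under (H), and no further.

### 3.3 At Lower Precision, Depth Can Be Exponential

Rounding moves the state by at most $K\delta/2$ in total, and the flow can amplify this by $\mathrm e^L$. Hypothesis (H) makes the product small. When the product is large enough, a model can compute with the rounding errors and then amplify the answer.

**Theorem 3 (The precision threshold).** *For every $\alpha\in(0,1/2)$ there are constants $B,C$ with the following property. Take a circuit of depth $D$ with one output, an integer $L\ge C$, and a power of two $K\ge C(D+L)$. If*
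$$\log K\ \le\ b\ \le\ \log K+(1-\alpha)L\log\mathrm e,$$
*then some $B$-bounded $L$-Lipschitz model computes the circuit's output with margin 1 under VanillaFM from $x_0=0$. The model has constant depth and size polynomial in $m$, $L$, $b$, and the circuit size. If $1-\alpha$ is replaced by $1/2-\alpha$, a single such model works for every $x_0$.*

The proof is in Appendix B.1. The upper bounds cover all priors, including the point mass at zero. For them, the coefficient $\log\mathrm e$ in (H) is therefore optimal: any smaller coefficient allows all of $\mathsf{P/poly}$ at a sufficiently large constant $L$.

**Corollary 2 (Expressive power under (Log)).** *For every $1\le L(m)\le\mathrm{poly}(m)$,*
$$\mathsf V_{\rm Log}[L]=\bigcup_{c>0}\mathsf{AC}[2^{cL}].$$
*In particular, the Lipschitz threshold for parity under (Log) is $\Theta(\log\log m)$, and $\mathsf V_{\rm Log}[\log m]=\mathsf{P/poly}$.*

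The proof is in Appendix B.2. The two precision hypotheses give the same class for constant $L$, but their depths differ exponentially as $L$ grows.

### 3.4 Extensions

The margin assumption can also be weakened, up to a polynomial threshold.

**Proposition 1 (The margin threshold).** *Let $\mathcal L$ be a parity-hard language in $\mathsf{NC}^1$, and fix $c\in(0,1)$. Consider bounded $L$-Lipschitz $\mathsf{AC}^0$ models under VanillaFM satisfying (H) for the margin in question. No model with $L\le(\log m)^{1-c}$ accepts $\mathcal L$ with margin $m^{-o(1)}$, for any prior. For the prior $x_0=0$, some model with $L=2$ and $b=O(\log m)$ accepts $\mathcal L$ with margin $m^{-c}$ for all large $m$.*

The proof is in Appendix B.3.

## 4 Related Work

**Expressiveness of samplers.** The closest work is Zhang et al. (2026). We use their model and their strategy of Picard simulation, and Appendix A.5 adapts their constructions. They match $L$ to majority-circuit depth for $\mathsf{TC}^0$ backbones. Liu (2025) bounds diffusion models with exact scores. Kawamura (2010) proves hardness of Lipschitz ODEs at exponentially fine accuracy. The construction in Proposition 1 borrows his use of shrinking signals and uncomputation.

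**Counting without majority gates.** Cheng and Wang (2024) prove that $\mathsf{BPL}$ lies in logspace-uniform $\mathsf{AC}^1$ by combining multiplicative approximate counting with an iteration that boosts the precision of matrix powers. We owe them the idea that small corrections need only crude counting, and Lemma 2 is a non-uniform form of their counting tool. Cheng, Huang, and Wu (2026) approximate $\#\mathsf{SAC}^1$ functions in the same class. These results concern sums and products, whereas Lemma 1 handles an arbitrary Lipschitz black box on a finite grid.

**Parallel integration.** Telescoping over accuracy levels comes from multilevel Monte Carlo and multilevel Picard methods (Giles, 2008; E et al., 2021). The exponential weights are the classical Bielecki weights. Shih et al. (2023) stop updating converged positions, and Zhou and Sugiyama (2024) overlap Picard updates across time slices. Lu et al. (2026) relate time parallelization to stability. Kou and Wang (2026) prove lower bounds on oracle rounds with free computation between rounds. For our problem, the cost of that computation is the central issue.

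## 5 Conclusion and Discussion

For bounded $\mathsf{AC}^0$ backbones at high precision and margin 1, a Lipschitz bound of $L$ is worth $\Theta(L)$ self-conditioned steps. This determines how far the unconditional separation of Zhang et al. extends on their tasks.

The results are non-uniform and concern expressiveness only. They give no unconditional lower bound for general $\mathsf{TC}^0$ backbones. Theorem 3 exploits fixed-point rounding, and we do not suggest that trained models behave this way. For priors with full support, it leaves a factor of two in the precision coefficient open.

## Appendix A. Proofs of the High-Precision Results

### A.1 Conventions and Preliminary Facts

Numbers are written in signed fixed-point binary, and $\operatorname{clip}(y;c)$ truncates $y$ to $[-c,c]$. Addition, subtraction, comparison, shifts, and minima and maxima of polynomially many numbers are in $\mathsf{AC}^0$. Any function of $O(\log Z)$ bits has a constant-depth *table* of size $\mathrm{poly}(Z)$. We use three further facts.

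- **(F1)** One can add $O(\log Z)$ numbers of $\mathrm{poly}(Z)$ bits in constant depth and size $\mathrm{poly}(Z)$ (Vollmer, 1999). A tree of such circuits adds $H\le\mathrm{poly}(Z)$ numbers in depth $O(1+\log H/\log\log Z)$.
- **(F2)** An $\mathsf{AC}^0$ circuit can accept all strings with at least a $3/4$ fraction of ones and reject all strings with at most a $1/4$ fraction (Ajtai, 1983).
- **(F3)** The squared correlation of a circuit of depth $D$ and size $Z\ge2$ with $m$-bit parity is at most $2\cdot2^{-m/(C_0\log Z)^D}$, for an absolute constant $C_0$ (Tal, 2017). In particular, polynomial-size circuits for parity need depth $\Omega(\log m/\log\log m)$ (Håstad, 1986).

### A.2 Approximate Summation

**Lemma 2.** *Let $Z\ge16$ and $0<\eta<1$. For at most $Z$ integers of at most $Z$ bits each, $\operatorname{Sum}_\eta$ has a circuit of depth $O(1+\log(1/\eta)/\log\log Z)$. Its size is $\mathrm{poly}(Z)$, independently of $\eta$.*

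*Proof.* Treat positive and negative inputs separately, so that we may assume all inputs are nonnegative. If $\eta\le1/Z$, add them exactly by (F1). Assume now that $\eta>1/Z$. An OR gate handles the all-zero input.

**Reduction to counting.** Discard the same number of low bits from every input, as few as possible, so that the largest has at most $\lceil\log(8Z/\eta)\rceil$ bits left. This loses at most an $\eta/4$ fraction of the sum. Write the remaining numbers in unary. We obtain a string of length $Y=\mathrm{poly}(Z)$ with $X\ge1$ ones. It suffices to estimate $X$ within $\eta X/2$.

**A randomized estimate.** Draw positions independently and uniformly. The index of the first draw that hits a one has mean $Y/X$ and variance at most $(Y/X)^2$. Put $\mu=1+\eta/16$, and call an estimate *accurate* if it is within a factor $\mu$ of $Y/X$.

By Chebyshev's inequality, the average of $H=O(\eta^{-2})$ independent such indices is accurate with probability at least $0.9$. By Markov's inequality, stopping each search after $100HY$ draws costs at most $0.01$ in probability. For fixed draws, each index is computable in constant depth. Their total has the claimed depth by (F1).

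**Fixing the randomness.** Take $O(Y)$ independent estimates. Hoeffding's inequality and a union bound give fixed draws for which, on every nonzero string, at least $3/4$ of the estimates are accurate.

For each estimate, apply (F2) to the bits indicating which estimates are within a factor $\mu^2$ of it. Every accurate estimate passes. Every passing estimate is within a factor $\mu^2$ of an accurate one, hence within a factor $\mu^3\le1+\eta/4$ of $Y/X$.

Select the first passing estimate $G$, and compute the integer nearest to $Y/G$ by a table. Since $X$ is an integer, this rounding at most doubles the error, giving error at most $\eta X/2$. ∎

### A.3 Proof of Lemma 1

For the analysis, also define $v^{(R)}$ and $\Delta^{(R)}$ by step 1. Put
$$T_i^{(r)}=x_0+\sum_{j<i}g_jv_j^{(r-1)},\qquad\sigma_i^{(0)}=T_i^{(0)}=x_0.$$
Comparing a left Riemann sum with its integral gives
$$L\sum_{j<i}g_jE_j^{(r)}\le LB\theta^r\int_0^{s_i}\mathrm e^{Ls/\kappa}\,ds\le\kappa E_i^{(r)}.\tag{1}$$

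**The corrections decay.** We prove by induction that
$$\|\Delta_j^{(r)}\|\le LE_j^{(r)}\qquad(0\le r\le R).\tag{2}$$
For $r=0$, this follows from $B$-boundedness and $L\ge1$. Suppose it holds through round $r<R$. By (1), for every $\ell\le r$,
$$\|T_i^{(\ell+1)}-T_i^{(\ell)}\|\le\sum_{j<i}g_j\|\Delta_j^{(\ell)}\|\le\kappa E_i^{(\ell)}.\tag{3}$$
Exact sums in step 2 would telescope to $T_i^{(r+1)}$. Since $\theta\le1/2$, the actual error satisfies
$$\|\sigma_i^{(r+1)}-T_i^{(r+1)}\|\le\sum_{\ell=0}^r\theta^{2(r-\ell)+2}\kappa E_i^{(\ell)}=\kappa E_i^{(r+1)}\sum_{\ell=0}^r\theta^{r-\ell+1}\le\kappa E_i^{(r+1)}.\tag{4}$$
The corresponding bound holds in every earlier round, trivially so in round 0. Hence
$$\|\sigma_i^{(r+1)}-\sigma_i^{(r)}\|\le3\kappa E_i^{(r)}=\tfrac12E_i^{(r+1)}.$$

If step 3 updates position $i$, then $E_i^{(r+1)}\ge\varepsilon\ge2\delta$ and $y_i^{(r)}=\operatorname{round}_b(\sigma_i^{(r)})$. Therefore
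$$\|y_i^{(r+1)}-y_i^{(r)}\|\le\tfrac12E_i^{(r+1)}+\delta\le E_i^{(r+1)}.$$
If it does not, this difference is zero. In both cases the Lipschitz bound gives (2) for $r+1$. Thus (2), and with it (3), holds through round $R$.

**The defect.** Fix $i$, and let $r$ be the last index with $E_i^{(r)}\ge\varepsilon$. It exists because $E_i^{(0)}\ge1$, and it is less than $R$. Then $y_i^{(R)}=\operatorname{round}_b(\sigma_i^{(r)})$. By (3) and (4),
$$\|y_i^{(R)}-T_i^{(R+1)}\|\le\frac\delta2+\kappa E_i^{(r)}+\sum_{\ell=r}^R\kappa E_i^{(\ell)}\le\frac\delta2+\frac12E_i^{(r+1)}\le\varepsilon.$$
The left side is the defect at position $i$.

**The queries are in range.** We always have $\|\Delta_j^{(\ell)}\|\le2B$, and $\sum_{k\ge0}\theta^{2k+2}\le1/3$. Thus every queried state has norm at most $1+B+2B/3+\delta/2\le3B$.

**Size and depth.** The weights and freezing decisions are hardwired. To avoid multiplication, give $\operatorname{Sum}$ one shifted copy of $\Delta_j^{(\ell)}$ for each nonzero bit of $g_j$. This preserves both the sum and the sum of absolute values. After scaling to integers, Lemma 2 applies with $\mathrm{poly}(Z)$ in place of $Z$. Since $R\le\mathrm{poly}(S)$, the total size is $\mathrm{poly}(Z)$.

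Because $q\le\log\log Z$, there is an absolute constant $c$ such that $\operatorname{Sum}_{\theta^{2k+2}}$ has depth at most $c(k+1)$. Enlarge $c$ to bound the depth of one addition, subtraction, or rounding, and put $P=d+4c$.

We claim that $y^{(r)}$ is available at depth $rP$. In step 2, add the terms in the order $\ell=0,\dots,r$. Put $k=r-\ell$. By induction, term $\ell$ is available at depth $\ell P+d+c+c(k+1)$. It then passes through $k+1$ additions and one rounding. Every path through this term therefore has length at most
$$\ell P+d+2c+2c(k+1)\le\ell P+(k+1)P=(r+1)P.$$
The total depth is at most $RP=O(dR)$. ∎

### A.4 Proof of Theorem 1

Put $\varepsilon=\gamma\mathrm e^{-L}/4$. Hypothesis (H) gives $K\delta\le\varepsilon/2$. In particular, $2\delta\le\varepsilon$ and $h_i\le2/K$. Summing the rounding errors gives
$$\Bigl\|x_i-x_0-\sum_{j<i}h_jv_j\Bigr\|\le K\delta/2\le\varepsilon/4.\tag{5}$$

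**Reducing the number of positions.** We choose a system $(g_j,f_j)$ and a sequence of true states, ending in $x_K$, whose defect is at most $\varepsilon$ for every $w$. Let $N_0$ be the least power of two above $C_1(m+n)^2(B/\varepsilon)^4$, where $C_1$ is a large absolute constant. If $K\le N_0$, take the original system and use (5).

Otherwise put $N=N_0$, and define $v(\tau)=v_i$ for $\tau\in[t_i,t_{i+1})$. For $0\le a<N$, draw independent uniform times $\tau_a\in[a/N,(a+1)/N)$. Let $i(a)$ be the step containing $\tau_a$, and put $i(N)=K$. For a fixed input and prefix $a$, Hoeffding's inequality shows that a given coordinate of
$$\frac1N\sum_{j<a}v(\tau_j)-\int_0^{a/N}v(\tau)\,d\tau$$
exceeds $\varepsilon/2$ in magnitude with probability at most $2\exp(-N\varepsilon^2/(8B^2))$. A union bound over the $2^mnN$ choices shows that some fixed times avoid all these events.

Set $g_j=1/N$ and $f_j=u(\cdot,t_{i(j)};w)$. Since $|t_{i(a)}-a/N|\le2/N$, the sequence $(x_{i(a)})_{a=0}^N$ has defect at most $\varepsilon/4+2B/N+\varepsilon/2\le\varepsilon$.

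**From defect to error.** Apply Lemma 1 to the chosen system. Let $e_i$ be the distance at position $i$ between its output and the chosen sequence of true states. Both sequences have defect at most $\varepsilon$, so
$$e_i\le2\varepsilon+L\sum_{j<i}g_je_j.$$
Induction gives $e_i\le2\varepsilon\prod_{j<i}(1+Lg_j)\le2\varepsilon\mathrm e^L=\gamma/2$.

Finally, $R=O((2^qL+\log(B/\gamma))/q)$ and $N=\min\{K,N_0\}$. These give the stated depth and size. ∎

### A.5 Proof of Theorem 2

**Upper bounds.** Fix an initialization of positive probability. For VanillaFM, apply Theorem 1 with $q=\gamma=1$ and read the sign of the first coordinate. For SelfCondFM, unroll the $O(L)$ steps and perform their $O(\log m)$-bit arithmetic by tables.

**Encoding a circuit.** Take a circuit of depth $D$. By inserting copies, assume that each layer reads only the previous one and that the last layer is the output gate $*$. Represent truth values by $\pm1$, and extend AND, OR, and NOT to minimum, maximum, and negation. These extensions are 1-Lipschitz and in $\mathsf{AC}^0$. The first layer reads $\operatorname{clip}(2w-1;1)$.

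Use one coordinate per gate. Let $K$ be the least power of two with $K\ge8D$, and let $b\ge\log K$. All updates below are exact, and unspecified velocities are zero.

**VanillaFM.** There are three phases.

1. For $K/4$ steps, use velocity $-\operatorname{clip}(Kx;4)$. This sends every initial state to zero.
2. In the next $D$ steps, activate one layer per step. The velocity of a gate is its extension applied to its predecessors' values, with stored values read as $\operatorname{clip}(Kx;1)$. This writes the correct value as $\pm1/K$.
3. In the remaining steps, give every coordinate velocity $4\operatorname{clip}(Kx_*;1)$. Each moves by at least $5/2$ toward the verdict.

The model accepts with margin 1 and is 4-bounded and $4K$-Lipschitz. We can choose $b=O(K)$ satisfying (H).

**SelfCondFM.** Take $b=\log K$. At step $i<D$, activate layer $i+1$ with four times the gate extensions, reading stored values as $\operatorname{clip}(z;1)$. An active coordinate has not moved before, and $t_i\le1/8$. Its new prediction therefore has the correct sign and magnitude at least $4\cdot\frac78-1>1$.

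From step $D$ onward, give every coordinate velocity $4\operatorname{clip}(z_*;1)$. The velocity of $*$ is unchanged from step $D-1$, so $z_*$ stays constant. Each coordinate starts this phase with magnitude at most $3/2$ and moves by at least $7/2$ toward the verdict. The model is 4-bounded and 8-Lipschitz. ∎

### A.6 Proof of Corollary 1

Suppose $L=o(\log m/\log\log m)$. Then $\mathrm e^L\le\mathrm{poly}(m)$. For each $x_0$, Theorem 1 gives a circuit of polynomial size and depth $o(\log m/\log\log m)$, whatever $K$ is.

If the model accepted $\mathcal L$, substituting these circuits into the reduction from parity would contradict (F3). This proves part 1. For part 3, apply the correlation bound in (F3) to the sign of the first simulated coordinate, and average over $x_0$.

For part 2, divide an $\mathsf{NC}^1$ circuit into groups of $\lfloor\log\log m\rfloor$ layers. Each output of a group depends on at most $\log m$ of its inputs, so it has a polynomial-size table. Hence $\mathsf{NC}^1\subseteq\mathsf{AC}[\log m/\log\log m]$, and Appendix A.5 applies. ∎

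## Appendix B. Proofs of the Precision and Margin Thresholds

### B.1 Proof of Theorem 3

Choose a power of two $\beta\le\alpha/5$, and put
$$\rho=K\delta\le1,\qquad B'=4/\beta,\qquad B=B'+1.$$
Set $T=0$ in the case $x_0=0$, and $T=1/2-2\beta$ in the case of arbitrary $x_0$. Let $T'=1-3\beta-T$. The upper bound on $b$ implies
$$\rho\,\mathrm e^{(T'-\beta)L}\ge\mathrm e^{\beta L}\ \text{ in both cases},\qquad\mathrm e^{-TL}\le\rho\,\mathrm e^{-\beta L}\ \text{ in the second case}.\tag{6}$$
Take $C$ large in terms of $\beta$. Then $\beta K$ is an even integer, $D,L\le\beta K$, and every step has length exactly $1/K$.

**Writing a bit by rounding.** For a Boolean function $\varphi(x,w)$, define the velocity
$$\operatorname{push}(\varphi)=\rho/2-\delta+\delta\varphi.$$
We have $\operatorname{round}_b(\operatorname{push}(\varphi)/K)=\delta\varphi$. This velocity is 1-Lipschitz for every $\varphi$, because its two values differ by $\delta$ and distinct grid points are at least $\delta$ apart.

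**The model.** Use one coordinate $x_g$ per gate and one extra coordinate $a$. The bit stored at $g$ is the parity of the integer $x_g/\delta$. Inputs are read as $\mathbf 1[w_j>0]$. Put $\zeta=a-\beta\rho/2\in F_b$. There are four phases, and unspecified velocities are zero.

1. For $(\beta+T)K$ steps, gate $g$ has velocity $\operatorname{push}(\varphi_g)$. Here $\varphi_g=1$ exactly when its bit disagrees with the gate applied to its predecessors' bits. The coordinate $a$ has velocity $-\operatorname{clip}(La;B)$.
2. For $\beta K$ steps, $a$ has velocity $\operatorname{push}(\text{bit of the output gate})$.
3. For $T'K$ steps, $a$ has velocity $\operatorname{clip}(L\zeta;B)$.
4. For $\beta K$ steps, every coordinate has velocity $\operatorname{clip}(L\zeta;B)$.

The model is $F_b$-valued, $B$-bounded, and $L$-Lipschitz. Multiplication by $L$ adds $O(\log L)$ shifted copies, so (F1) gives the claimed size and depth.

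**Phase 1.** After $\ell$ steps, every gate of depth at most $\ell$ holds the correct bit and has stopped moving. Thus the circuit is evaluated within this phase. Each gate coordinate moves by at most $D\delta\le1$ and stays in $[-2,2]$.

If $x_0=0$, then $a$ stays zero. In the second case, put $\xi=|a|-\rho/(2L)$. The rounding error per step is at most $\rho/(2K)$, and $L\le K$ prevents overshooting before rounding. Hence
$$\xi_{\rm new}\le\xi-\min\{L\xi,B'\}/K.$$
The right side is nondecreasing in $\xi$. Iterating it from 1 gives at most $\min\{1,B'/L\}$ after $\beta K$ steps, since $\beta B'=4$. Each further iteration multiplies the value by $1-L/K$. The phase therefore ends with $|a|\le\rho/(2L)+\mathrm e^{-TL}$.

By (6) and the choice of $C$, in both cases we now have $|a|\le\beta\rho/8$. We also have $\rho/(2L)\le\beta\rho/8$.

**Phase 2.** The coordinate $a$ increases by $\beta\rho$ if the circuit accepts and is unchanged otherwise. Thus $\zeta$ has the sign of the verdict, and
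$$\chi:=|\zeta|-\rho/(2L)\ge\beta\rho/4.$$

**Phase 3.** In this phase and the next, the sign of $\zeta$ is preserved and
$$\chi_{\rm new}\ge\chi+\min\{L\chi,B'\}/K.$$
Since $L/K\le\beta$, we have $(1+L/K)^{T'K}\ge\mathrm e^{(T'-\beta)L}$. By (6) and the choice of $C$, this phase ends with
$$\chi\ge\min\{B'/L,\ (\beta/4)\mathrm e^{\beta L}\}=B'/L.$$

**Phase 4.** The velocity now has magnitude at least $B'+\rho/2$. After rounding, every coordinate moves by at least $B'/K$ per step toward the verdict, for a total of at least 4. No coordinate starts this phase more than 2 on the wrong side of zero. The final margin is therefore at least 1. ∎

### B.2 Proof of Corollary 2

**Upper bound.** Let $L'=O(L)$, with $L'\ge1$, be the model's Lipschitz bound. By (Log), there is a constant $c'>0$ with $b\ge(1+c')\log K$ for all large $m$.

At lengths where (H) holds for $L'$, Theorem 1 gives depth $O(L)$. At the other large lengths, $c'\log K<L'\log\mathrm e+3$, so $K=2^{O(L)}$. Unrolling with tables then gives depth $O(K)$ and polynomial size.

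**Lower bound.** Take a polynomial-size circuit of depth $D=O(2^{cL})$, where also $D\le\mathrm{poly}(m)$. Let $K$ be the least power of two above a sufficiently large constant multiple of $D$. Set $b=L'=2\log K$. Then $L'=O(L)$ and (Log) holds. Moreover,
$$b-\log K=L'/2\le0.4\,L'\log\mathrm e.$$
Theorem 3 with $\alpha=0.1$ gives a model that works for every $x_0$.

The parity threshold follows from (F3) and the inclusion in Appendix A.6. For $L=\log m$, the union allows every polynomial depth and equals $\mathsf{P/poly}$. ∎

### B.3 Proof of Proposition 1

**Impossibility.** We may assume $\gamma\le1$. Apply Theorem 1 with $q=\lfloor(c/2)\log\log m\rfloor$. The resulting circuit has polynomial size and depth
$$O\!\left(\frac{(\log m)^{1-c/2}+\log(1/\gamma)}{\log\log m}\right)=o\!\left(\frac{\log m}{\log\log m}\right).$$
This contradicts (F3), as in Appendix A.6.

**Construction.** Take a layered circuit for $\mathcal L$ of depth at most $C_2\log m/\log\log m$. Group every $p$ consecutive layers, where $p>C_2/c$ is a constant, and let $D$ be the number of groups. Use one coordinate for each output of a group. With the gate extensions of Appendix A.5, each group computes a 1-Lipschitz, positively homogeneous $\mathsf{AC}^0$ map. Let $K$ be the least power of two with $K\ge2D$.

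Starting from zero, activate one group per step, using its map as the velocity. The first group reads $\operatorname{clip}(2w-1;1)$, and each later group reads $\operatorname{clip}(x;1)$ from the preceding one. By homogeneity, group $\ell$ stores its correct values as $\pm K^{-\ell}$.

Next activate groups $D-1,\dots,1$ with negated velocities. This restores their coordinates to zero. Finally, for one step, give all coordinates velocity $\operatorname{clip}(x_*;1)$. All other velocities are zero.

Every coordinate now has the correct sign. Since $K\le\log m$ for large $m$, its magnitude is at least
$$K^{-D-1}\ge m^{-C_2/p-o(1)}\ge m^{-c}.$$
The model is 1-bounded and 2-Lipschitz. All updates are exact when $b\ge(D+1)\log K$, and some $b=O(\log m)$ satisfies both this condition and (H). ∎
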